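# The silver exponent is optimal for iterative positive thresholding with predetermined stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative positive thresholding algorithm (IPTA) is the projected gradient method for the nonnegative $\ell_1$ regularization problem. Its standard theory requires stepsizes below $2/\|K\|^2$. We determine the best convergence exponent when this restriction is dropped and the stepsizes are arbitrary positive numbers fixed in advance. For $\|K\|\le1$ and an initial point at unit distance from a solution, the best worst-case objective error of the $n$-th iterate is $n^{-p+o(1)}$, where $p=\log_2(1+\sqrt2)\approx1.2716$. The upper bound is due to Bok and Altschuler, and we prove the lower bound. It holds for all prescribed nonnegative weights, in every dimension $N\ge(\log n)^3$, with the operator, data and initial point depending on the stepsizes. It also holds for iterative soft thresholding with positive weights. Moreover, the Chebyshev stepsizes, which give the rate $n^{-2}$ without the constraint, can produce an error larger than $n^{\log n}$ with it, in whatever order they are used.

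**KEYWORDS**
Nonnegative sparse optimization; Iterative positive thresholding algorithm; Stepsize schedules; Silver rate; Lower complexity bounds

## 1. Introduction

Nonnegative sparse solutions of a linear inverse problem are commonly computed from the nonnegative $\ell_1$ regularization problem

$$\min_{u\in\mathbb R^N_+}\ f(u):=\frac12\|Ku-h\|^2+\sum_{i=1}^N\omega_iu_i, \tag{1}$$

with weights $\omega_i\ge0$. The case $\omega=0$ is nonnegative least squares. Zhang, Hu, Yu and Wang [14] studied the IPTA, a one-sided version of the iterative soft thresholding algorithm (ISTA) [5]. For weights bounded away from zero and stepsizes in a compact subinterval of $(0,2/\|K\|^2)$, they proved global convergence, and linear convergence under a sparsity pattern condition. For the ISTA, linear convergence needs no such condition [6]. These linear rates depend on the instance. The guarantee that is uniform over all instances is of order $1/n$, while methods with momentum achieve $1/n^2$ [2].

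Can longer stepsizes close this gap? For unconstrained least squares they can: Chebyshev stepsizes, which go back to Young [13], give the rate $n^{-2}$. Cycles of such long steps have also been proposed for constrained problems [12]. For general smooth convex functions, Altschuler and Parrilo [1] found the silver stepsizes, with rate $n^{-p}$, where

$$p:=\log_2(1+\sqrt2).$$

Bok and Altschuler [3] extended this rate to the proximal gradient method, and hence to the IPTA and the ISTA.

Lower bounds for gradient descent were obtained by Ma and Chen [11] and improved by Jung, Cho and Yun [9]; see [10] for the strongly convex case. The rate $n^{-p}$ is now known to be optimal for general smooth convex functions. We refer to Jeong and Hong [8], who credit the case of nonnegative stepsizes to Li. The hard functions in these works are necessarily nonquadratic, so they say nothing about (1), whose only nonlinearity is the sign constraint. To our knowledge, the optimal exponent for (1) was only known to lie between $p$ and $2$.

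In the present paper, we prove that it equals $p$. Thus a sign constraint on polylogarithmically many variables already forces the same exponent as the whole class of smooth convex functions.

The idea of selecting some long steps as checkpoints and chaining low-dimensional pieces between them comes from the lower bounds for gradient descent [9,11]. We claim no novelty for what this part of the argument says about general convex functions. The main new ingredient is an exact realization of such a chain by a quadratic function on the orthant (Lemma 3.7). A long step excites a stiff mode, whose eigenvalue is tuned so that a later step removes it exactly. When suitable later steps are missing, a different construction applies (Lemma 3.5).

The paper is organized as follows. Section 2 collects notation and preliminary results. Section 3 states and proves the lower bounds. Section 4 treats the ISTA and the Chebyshev stepsizes.

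## 2. Notation and preliminary results

We write $[\mathcal P]$ for $1$ if the statement $\mathcal P$ holds and $0$ otherwise. A *schedule* is a list $s=(s_1,\dots,s_n)$ of positive steps. The *duration* of a set of steps is their sum. Let $s_{(1)}\ge\dots\ge s_{(n)}$ be the decreasing rearrangement, and put $\mathcal T_k:=\sum_{i>k}s_{(i)}$.

An *instance* consists of a convex quadratic function $f$ with Hessian $H$, a minimizer $\bar u$ of $f$ on $\mathbb R^N_+$, and a point $u^0\in\mathbb R^N_+\setminus\{\bar u\}$. Its iterates and its *ratio* are

$$u^k:=\big(u^{k-1}-s_k\nabla f(u^{k-1})\big)_+\quad(1\le k\le n),\qquad \frac{f(u^n)-f(\bar u)}{\|u^0-\bar u\|^2}. \tag{2}$$

Let $\mathcal E_N(s)$ be the supremum of the ratios of instances in $\mathbb R^N$ with $\|H\|\le1$. It is nondecreasing in $N$. In constructions, we may give a coordinate any lower bound, or leave it *free*. Since only finitely many points are involved, a translation restores the orthant.

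**Lemma 2.1.** *Let $\omega\in\mathbb R^N_+$ and $\gamma<\mathcal E_N(s)$. Some instance of the form (1), with these weights and an invertible $K$ satisfying $\|K\|\le1$, has ratio greater than $\gamma$. If all $\omega_i>0$, it can be chosen so that $\bar u$ minimizes $\frac12\|Ku-h\|^2+\sum_i\omega_i|u_i|$ on $\mathbb R^N$ and the ISTA for this function has the same iterates.*

**Proof.** Take an instance with ratio greater than $\gamma$, and replace $f$ by $(1-t)f+\frac t2\|\cdot-\bar u\|^2$ for a small $t>0$. The minimizer is unchanged, the Hessian becomes positive definite, and the ratio depends continuously on $t$. Put $K:=H^{1/2}$ and solve $\omega-K^\top h=\nabla f(0)$. This gives (1), up to an additive constant.

For the last assertion, first replace $(f,u^0)$ by $(t^2f(\cdot/t),tu^0)$, which preserves the ratio. For small $t$, we have $u^{k-1}-s_k\nabla f(u^{k-1})\ge-2s_k\omega$ for all $k$, so soft and positive thresholding agree. Also $0\le\nabla f(\bar u)\le2\omega$, so $\bar u$ satisfies the optimality condition of the signed problem. □

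**Lemma 2.2.** *Let $k<n$, $\mathcal E_1(s)\le E$ and $16(2k+1)^2E<1$. Then*
$$\mathcal T_0\le(2n+1)^4\quad\text{and}\quad \mathcal T_k\ge\frac1{32(2k+1)^2E}.$$

**Proof.** Markov's inequality states that a polynomial $P$ of degree $d$ satisfies $\max|P'|\le2d^2\max|P|/l$ on an interval of length $l$.

The function $\lambda u^2/2$ of one free variable shows that $P(\lambda):=\lambda\prod_i(1-\lambda s_i)^2\le2E\le1$ on $[0,1]$. Since $P''(0)=-4\mathcal T_0$, two applications of Markov's inequality give the first bound.

Put $l:=\min\{1,1/(2\mathcal T_k)\}$. On $[0,l]$, we have $\prod_{i>k}(1-\lambda s_{(i)})\ge\frac12$, and hence $\lambda\prod_{i\le k}(1-\lambda s_{(i)})^2\le8E$. This polynomial has derivative $1$ at zero. Thus $l\le16(2k+1)^2E<1$, which gives the second bound. □

The next lemma is the source of the exponent $p$. For $\beta=1$, the relation (4) in its proof is the rule used in [7,15] to join two schedules.

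**Lemma 2.3.** *Let $q\ge p$ and $\beta:=4^{p-q}$. Consider a list $c_0,b_1,c_1,\dots,b_L,c_L$ of positive numbers. For $S\subseteq\{1,\dots,L\}$, delete the $b_j$ with $j\in S$. Let $W(S)$ be the product of the sums of the remaining $|S|+1$ segments, divided by $\prod_{j\in S}\beta b_j$. Then*
$$V:=\min_SW(S)\le\Big(\sum_jc_j^{1/q}\Big)^q.$$

**Proof.** We first show that
$$(1+x^p)(1+y^p)\le2\quad\text{for }x,y\ge0,\ x+y=1. \tag{3}$$
Equality holds at $x=0$ and $x=\frac12$. The derivative of the left side in $x$ has the opposite sign to $x^{1-p}-(1-x)^{1-p}+2x-1$. This function is strictly convex on $(0,\frac12]$, positive near $0$, and zero at $\frac12$. Hence the left side of (3) first decreases and then possibly increases on $[0,\frac12]$, which proves (3). Since $xy\le\frac14$, it follows that $1-x^q-y^q\ge(xy)^p\ge(xy)^q/\beta$.

We use induction on $L$, the case $L=0$ being trivial. For each $j$, we have $V\le V'V''/(\beta b_j)$, where $V',V''$ are the minima for the lists to the left and right of $b_j$. These are bounded by induction. Thus $V$ is a continuous function of $b\in[0,\infty)^L$ that vanishes at infinity, with $W(S):=\infty$ when a deleted term is zero. It suffices to consider a point $b$ that maximizes $V$.

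Deleting $b_j$ from a segment, between parts with sums $A'$ and $A''$, multiplies $W$ by
$$\frac{A'A''}{\beta b_j(A'+b_j+A'')},$$
which is strictly increasing in $A'$ and $A''$. Hence $W(S\cap S')W(S\cup S')\le W(S)W(S')$, with strict inequality for disjoint nonempty sets of finite value. So the minimizing sets are closed under intersection, and two nonempty ones cannot be disjoint.

No index belongs to every minimizing set, since decreasing that $b_j$ would increase $V$. Thus $\emptyset$ is a minimizing set. It is not the only one, since otherwise increasing $b_1$ would increase $V$. Let $S_0$ be the least nonempty minimizing set. If $S_0$ contained two indices, we could slightly increase the sum of their $b$'s while decreasing the product, which would again increase $V$. Therefore $S_0=\{j\}$ and
$$V=A'+b_j+A''=\frac{A'A''}{\beta b_j}, \tag{4}$$
where $A',A''$ are the total sums on the two sides of $b_j$.

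Since $V\le V'V''/(\beta b_j)$, $V'\le A'$ and $V''\le A''$, we get $A'=V'\le x^q$ and $A''=V''\le y^q$. Here $x,y$ are the sums of the $c_i^{1/q}$ on the two sides. By homogeneity, assume $x+y=1$. If $V>1$, then $b_j>1-x^q-y^q\ge(xy)^q/\beta$, and (4) gives $V<1$, a contradiction. □

We end this section with an elementary interpolation fact; see [4] for general results of this kind.

**Lemma 2.4.** *Let the matrices $X,Y$ have columns $X_i,Y_i$. Suppose that $M:=Y^\top X$ is symmetric and $M\succeq\frac12\operatorname{diag}M\succ0$. Then $H:=YM^{-1}Y^\top$ is positive semidefinite, $HX=Y$, $Hv=0$ whenever $Y^\top v=0$, and $\|H\|\le2\sum_i\|Y_i\|^2/M_{ii}$.*

**Proof.** The identities are immediate, and $H\preceq2Y(\operatorname{diag}M)^{-1}Y^\top$. □

## 3. The IPTA with arbitrary predetermined stepsizes

For problem (1), the iteration (2) is the algorithm of [14] without its bound on the stepsizes.

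**Algorithm IPTA.** Given a schedule $s$ and $u^0\in\mathbb R^N_+$, compute
$$u^k:=\big(u^{k-1}-s_kK^\top(Ku^{k-1}-h)-s_k\omega\big)_+,\qquad k=1,\dots,n.$$

**Theorem 3.1.** *For each $\delta>0$, there is $n_0$ with the following property. Let $n\ge n_0$, $N\ge(\log n)^3$ and $\omega\in\mathbb R^N_+$, and let $s$ be any schedule of length $n$. Then there are an invertible $K\in\mathbb R^{N\times N}$ with $\|K\|\le1$, data $h$ and an initial point $u^0\ge0$ such that Algorithm IPTA satisfies*
$$f(u^n)-f(\bar u)>n^{-p-\delta}\|u^0-\bar u\|^2,$$
*where $\bar u$ is the unique solution of (1).*

**Remark 1.** By [3], for $n=2^k-1$ the silver schedule gives $F(u^n)-F(\bar u)\le Cn^{-p}\|u^0-\bar u\|^2$ for the proximal gradient method. Here $C$ is an absolute constant, $F$ is any sum of a convex function with $1$-Lipschitz gradient and a proper closed convex function, and $\bar u$ minimizes $F$. Appending unit steps does not increase $F$. Together with Theorem 3.1, this gives
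$$\inf_s\mathcal E_N(s)=n^{-p+o(1)},\quad\text{uniformly in }N\ge(\log n)^3.$$

Theorem 3.1 will follow from an instability result.

**Theorem 3.2.** *Let $0<\eta\le\frac1{10}$, and let $n$ be sufficiently large in terms of $\eta$. Put $k_0:=\lceil n^\eta\rceil$. If $\mathcal T_0\le n^5$ and $\mathcal T_{k_0}\ge n^{p+2\eta}$, then $\mathcal E_N(s)>n^{\log n}$ for all $N\ge(\log n)^3$.*

The hypotheses of Theorem 3.2 remain in force until its proof is complete. Constants depend only on $\eta$. We write $X\lesssim Y$ if $|X|\le C(\log n)^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The notation $X\gtrsim Y$ includes the assertion that $X$ is positive. Put
$$q:=p+\eta/2,\quad q':=p+\eta,\quad\beta:=4^{p-q},\quad\varepsilon:=n^{-\eta/10},\quad\Lambda:=\lceil\log^2n\rceil.$$
We choose further constants in the following order.

- $B\ge3$ satisfies $B^{-1/q}q'/(q'-q)\le1/200$.
- $m\in\mathbb N$ is such that $\alpha:=\pi/(2m+2)$ satisfies $\alpha B\le(1-\beta)/2$.
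- $\vartheta_1:=\alpha^2/8$, $\ \vartheta_{k+1}:=\vartheta_1\big(\vartheta_k/(50B)\big)^2$, and $C_1:=48B/\vartheta_m$.
- $Q\ge1$ satisfies $6(C_1+1)Q^{1/q'-1/q}\le1/200$.

### 3.1. *Choice of a scale*

**Lemma 3.3.** *There is $k^*\ge n^{\eta/2}$ such that $s^*:=s_{(k^*)}$ satisfies $s^*k^*\ge n^{1+\eta}/5$ and*
$$s_{(k)}\le s^*(k^*/k)^{q'}\quad(k\ge k^*),\qquad s_{(k)}\le s^*(k^*/k)^{q'+16/\eta}\quad(k\le k^*). \tag{5}$$

**Proof.** Let $k^*$ maximize $s_{(k)}k^{q'}\min\{1,k/k_0\}^{16/\eta}$, and call the maximum $\mathcal M$. Then (5) holds. Also $n^{q'+\eta}\le\mathcal T_{k_0}\le\mathcal M\sum_kk^{-q'}\le5\mathcal M$. Since $\mathcal M\le s^*(k^*)^{q'}$ and $k^*\le n$, the bound on $s^*k^*$ follows. Finally, $\mathcal M\ge1$ and $s^*(k^*)^{q'}\le n^7$ give $k^*\ge k_0n^{-7\eta/16}$. □

Put $a:=s^*/Q$, so that $\varepsilon^{-5}\le a\le n^5$. Dividing all steps by $a$ and multiplying $f$ by $a$ leaves the iterates unchanged. **From now on, steps are measured in this unit.** Thus $s^*=Q$, and it suffices to find
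$$\text{an instance in dimension }O(\Lambda)\text{ with }\|H\|\le a\text{ and ratio at least }8^\Lambda. \tag{46}$$

A step is *long* if it is at least $1$, and *tiny* if it is less than $1/(\varepsilon a)$. The *successor* of a long step is the next step that is not tiny. We distinguish two kinds of long steps.

- A long step is *regular* if it has a successor of size at most $\varepsilon^4$.
- It is *resonant* if it has a larger successor, and the tiny steps in between have duration at most $\varepsilon^5$.

Mark the $k^*$ largest steps. A *period* consists of the steps after one marked step, up to and including the next. For a period $\Pi$, put
$$X(\Pi):=Q^{-1/q}\Big((C_1+1)\sum_{k\in\Pi}\min\{s_k,1\}+B^{-1/q}\sum_{k\in\Pi\text{ unmarked}}s_k^{1/q}\Big)+B^{-1/q}.$$

**Lemma 3.4.** *At least one of the following holds.*

(i) *Some interval of steps of duration $\lesssim1$ contains at least $\Lambda/5$ disjoint windows, each running from a resonant step to its successor.*

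(ii) *There are $\Lambda$ consecutive periods of total duration $\lesssim1$, with $\sum X(\Pi)\le\Lambda/10$, all of whose long steps are regular.*

**Proof.** By (5),
$$\sum_k\min\{s_k,1\}\le6k^*Q^{1/q'},\qquad\sum_{k>k^*}s_{(k)}^{1/q}\le Q^{1/q}k^*\frac q{q'-q}.$$
The choice of $B$ and $Q$ therefore gives $\sum_\Pi X(\Pi)\le k^*/100$.

Call a long step exceptional if it is neither regular nor resonant, or if it exceeds $Q\Lambda^{3(q'+16/\eta)}$. All tiny steps together have duration at most $n/(\varepsilon a)$. By Lemma 3.3, the number of exceptional steps is at most
$$1+\frac n{\varepsilon^6a}+\frac{k^*}{\Lambda^3}=o(k^*/\Lambda^2).$$

Form at least $k^*/(2\Lambda^2)$ disjoint batches of $\Lambda^2$ consecutive periods. At most $k^*/(5\Lambda^2)$ of them have $\sum X>\Lambda^2/20$. Hence some batch has $\sum X\le\Lambda^2/20$ and no exceptional step. In this batch, $\sum\min\{s_k,1\}=O(\Lambda^2)$, so its duration is $\lesssim1$.

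Split the batch into $\Lambda$ groups of $\Lambda$ periods. At least half of them have $\sum X\le\Lambda/10$. If one of these has no resonant step, then (ii) holds. Otherwise the batch has at least $\Lambda/2$ resonant steps. Discarding the last and keeping every second one gives (i). □

### 3.2. *Resonant steps*

**Lemma 3.5.** *In case* (i) *of Lemma 3.4, there is an instance as in* (46).

**Proof.** Let $\Theta$ be the duration of the interval and $T$ that of the whole schedule. Use $\nu:=\lceil\Lambda/5\rceil$ windows. The variables are $y_1,\dots,y_\nu$ and the free variables $z_{-1},z_0,\dots,z_\nu$. Put $\theta:=(4\nu+2)^{-1/2}$, $\lambda:=\varepsilon^{-5}/2$ and
$$\Xi_\pm:=\theta\Big(z_0+\sum_{i=1}^\nu(y_i+z_i)\Big)\pm\frac{z_{-1}}{\sqrt2},\qquad f:=\frac\lambda4\sum_{i=1}^\nu(y_i-z_i)^2+\frac{\Xi_-^2}{8\Theta}+\frac{\Xi_+^2}{8T}.$$
The linear forms being squared are mutually orthogonal, and $\Xi_\pm$ have norm one. Thus $\|H\|\le a$.

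Start with $z_{-1}=1/\sqrt2$ and all other variables equal to $\theta$, so that $\Xi_-=0$ and $\Xi_+=1$. Changing only $z_{-1}$ and $z_0$ gives a zero of $f$ at distance $O(\sqrt\nu)$. It is feasible for the lower bounds chosen below.

A gradient step of size $s$ multiplies $\Xi_-$ by $1-s/(4\Theta)$ and $\Xi_+$ by $1-s/(4T)$. A projection that raises some $y_i$ by $c$ adds $\theta c$ to both. As long as $y_i$ has never been raised, $y_i=z_i$, and both decrease with speed
$$v:=\theta\Big(\frac{\Xi_-}{4\Theta}+\frac{\Xi_+}{4T}\Big).$$

Choose the lower bounds successively: that of $y_i$ is its value just before window $i$. No projection acts before the interval, so $\Xi_-=0$ there. Within the interval $\Xi_-\ge0$, and $\Xi_+>0$ throughout. Hence $v>0$ until the interval ends, and the new bound does not affect any earlier step.

Let $v_i$ be the speed just before window $i$. After the resonant step, $y_i$ is at its bound and $y_i-z_i\ge v_i$. Each following tiny step $s$ keeps $y_i$ there and retains at least the fraction $1-s\lambda/2$ of $y_i-z_i$. Thus $y_i-z_i\ge\frac34v_i$ before the successor. The projection in that step raises $y_i$ by at least
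$$\varepsilon^4\cdot\frac\lambda2\cdot\frac34v_i\ge\frac{v_i}{8\varepsilon}.$$

At least three quarters of the resulting contribution to $\Xi_-$ survive until the next window. Hence $v_{i+1}\gtrsim v_i/\varepsilon$, while $v_1\ge3\theta/(16T)$. Likewise, $\Xi_+\ge3\theta v_\nu/(32\varepsilon)$ at the end of the schedule. The ratio is therefore at least $n^{-O(1)}\varepsilon^{-\nu}\ge8^\Lambda$. □

### 3.3. *A piecewise linear path*

In case (ii), we cut the schedule into consecutive *phases* $1,\dots,J$, grouped into consecutive *blocks*. We write $j\sim l$ if phases $j$ and $l$ lie in the same block. Let $T_j$ be the duration of phase $j$. For $j<J$, its last step is denoted by $b_j$, and its *core* is the time interval $[0,T_j-b_j]$. The core of phase $J$ is $[0,T_J]$.

**Lemma 3.6.** *In case* (ii) *of Lemma 3.4, there is such a division with $\Lambda\le J=O(\Lambda)$ and at most $m+1$ phases per block, the first and last blocks having one phase each. There are also vectors $d_j$, affine functions $\phi_j$ with gradients $-d_j$, and a path that in phase $j$ runs from $x_j$ to $x_{j+1}=x_j+T_jd_j$ with velocity $d_j$. With*
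$$G_j:=\|d_j\|,\qquad\sigma_j:=G_j\ \ (j<J),\qquad\sigma_J:=\sqrt{G_{J-1}G_J},$$
*the following hold.*

(P1) *Each $b_j$ is a regular long step, and $b_j\lesssim1$. Moreover, $T_j\lesssim1$ for $1<j<J$, $\ G_1\approx G_2$, $\ G_j\approx G_{j+1}$ for $j<J-1$, and $G_J(1+T_J)\lesssim G_{J-1}$.*

(P2) *$\langle d_l,d_j\rangle=0$ unless $l$ and $j$ lie in the same block or in adjacent blocks.*

(P3) *On the core of phase $j$, we have $\phi_j\ge0$ and $[j\sim l]\phi_j-\phi_l\gtrsim\sigma_l^2$ for all $l\ne j$.*

(P4) *$|\phi_l(x_j)|\lesssim\sigma_l^2$ for all $l$ and $2\le j\le J$, and $\phi_1(x_1)\le n^{O(1)}G_1^2$.*

(P5) *$\phi_J(x_{J+1})\ge n^{-O(1)}64^\Lambda G_1^2$.*

**Proof.** *Step 1: the blocks.* The first block consists of all steps up to the end of the first of the $\Lambda$ periods. The last block consists of all steps after the last of them. Each of the other $\Lambda-1$ periods is cut into blocks ending with long steps, as follows.

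For a block with last step $b$, let $A$ be one plus the duration of its other steps. Let $M$ be one plus the sum of $\min\{s_k,1\}$ over those steps. Put
$$\psi_0:=4\sqrt{A(A+b)},\qquad\psi_1:=\frac{A+b/B+C_1M}\beta,\qquad\psi:=\min\{\psi_0,\psi_1\}.$$
Choose the cuts that maximize the product of $b/\psi$ over the blocks of the period.

To bound this product, apply Lemma 2.3 to the unmarked long steps of the period. The weight of the slot preceding a long step $b'$, including the marked one, is $(C_1+1)(\tau+1)+b'/B$. Here $\tau$ is the duration of the steps between $b'$ and the previous long step. For each block, $\beta\psi_1$ is at most the corresponding segment sum.

If $\bar b\ge Q$ is the marked step, the weights satisfy $\sum c_j^{1/q}\le\bar b^{1/q}X(\Pi)$. Hence the product is at least $\beta X(\Pi)^{-q}$. The mean of $X$ over the $\Lambda-1$ periods is at most $1/9$. By the arithmetic–geometric mean inequality,
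$$\prod_{\text{interior blocks}}\frac b\psi\ \ge\ 8^{\Lambda-1}. \tag{6}$$

*Step 2: the phases.* An interior block is *bent* if $\psi_1<\psi_0$. Every other block is a single phase. In a bent block, $b/B<\psi_0$ gives $b\le32B^2A$. Hence $\psi_0\le24BA$ and $M/A\le\vartheta_m/2$.

Let $b'$ be a long step of this block other than the last. Let $t$ be one plus the duration of the steps strictly between $b'$ and $b$. Cutting after $b'$ would give two blocks with values $\psi',\psi''$, and $\psi'\le\psi$. By maximality,
$$b'\le\psi''\le4\sqrt{t(t+b)}\le24B\sqrt{tA}.$$

List the values $y=t/A$ for these steps in decreasing order, preceded by $y=1$. Consecutive values $y>y'$ satisfy $y\le25B\sqrt{y'}+\vartheta_m/2$, and the last value is at most $\vartheta_m/2$. Thus, for $1\le k\le m$, the first value not exceeding $\vartheta_k$ is at least $(\vartheta_k/(50B))^2$. We obtain $m$ long steps whose values $t_1,\dots,t_m$ satisfy
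$$t_1\le\vartheta_1A,\qquad t_{k+1}\le\vartheta_1t_k. \tag{7}$$
They cut the block into $m+1$ phases, locally numbered $0,\dots,m$.

*Step 3: the path in one block.* Block $i$ moves only coordinates $i$ and $i+1$, and its affine functions depend only on them. This gives (P2).

Write $\zeta$ for coordinate $i+1$, which is initially zero. Write $\xi$ for coordinate $i$, minus its value at the start of the last step of block $i-1$. The block starts at $(\xi,\zeta)=(D,0)$, where $D=1$ for the first block. Its velocities have the form $(-u_k,w_k)$ with $u_k>0$ and $w_k\ge0$.

Let $P=(P_\xi,P_\zeta)$ be the position at the start of the last step. The affine function of the last phase is normalized to vanish at $P$. For the final block, set $b:=0$ and $A:=1+T_J$, and let $P$ be the position extrapolated to time $A$.

In a block with one phase, take
$$u:=\frac D{2(A+b)},\qquad w:=\frac D{\psi_0}.$$
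Then $\xi\ge D/2$ throughout, and $P_\xi\ge D/2$. For $\xi\le0$, we have $\phi(\xi,0)\le-uD/2+w^2A\le-uD/4$.

In a bent block, take
$$d_k:=G(1-\alpha^2)^k(-\cos k\alpha,\ \sin k\alpha),\qquad G:=\frac{1+\beta}2\cdot\frac D{A+b/B}.$$
The choice of $\alpha$ gives $\|d_k\|^2\ge G^2/2$ and $w_m\ge D/\psi_1$. At each change of phase, require $\phi_{k+1}-\phi_k=\mu$, where $\mu:=\alpha^2G^2/(2m+2)$.

While the velocity is $d_k$, the derivative of $\phi_k-\phi_l$ along the path is $\langle d_l-d_k,d_k\rangle$. It is

- at least $\alpha^2G^2/4$ if $k=l+1$;
- at least $-G^2$ if $k>l+1$;
- at most $-\alpha^2G^2/2$ if $k<l$.

For $l<k$, the first two bounds and (7) give $\phi_k-\phi_l\ge\mu$ in phase $k$, up to the point $P$. For $l>k$, the last step of phase $k$ is long, so the third bound gives $\phi_k-\phi_l\ge\alpha^2G^2/2-m\mu=\mu$ on its core. In particular, $\phi_k(P)\le0$ for every $k$. Since $\phi_m$ is nonincreasing along the block, we also have $\phi_k\ge\phi_m\ge0$ on the core of phase $k$.

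Furthermore, $P_\xi\ge(1-\beta)D/2\ge3\alpha D$, $\ P_\zeta\le\vartheta_1D$ and $u_k\ge\|d_k\|\sin\alpha$. Therefore
$$\phi_k(\xi,0)\le-u_kP_\xi+w_kP_\zeta\le-\alpha^2\|d_k\|D\qquad(\xi\le0).$$
The last step decreases $\xi$ by at most $\alpha Gb\le\alpha BD\le P_\xi$. So $\xi\ge0$ throughout a bent block as well.

*Step 4: the whole path.* The next block starts with $D'=w_{\rm last}b$, and $D'\ge Db/\psi$ for interior blocks. These formulas give (P1).

On the cores of earlier blocks, $\xi\le0$ and $\zeta=0$. There the bounds above give $-\phi_l\gtrsim\sigma_l^2$. After the block, $\xi=P_\xi-u_{\rm last}b$ is frozen. Also $\zeta\ge P_\zeta$, because the next block keeps its own $\xi$ nonnegative. Hence $-\phi_l\ge u_lu_{\rm last}b\gtrsim\sigma_l^2$ there. This proves (P3).

Each $\phi_l$ changes only in its own and the adjacent blocks, at rate at most $G_lG_j$ in phase $j$. Together with the normalization and (P1), this gives (P4). Finally, $\phi_J(x_{J+1})=G_J^2$, and (6) gives $G_J\ge n^{-O(1)}8^\Lambda G_1$. This proves (P5). □

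### 3.4. *Realization of the path by the IPTA*

**Lemma 3.7.** *In case* (ii) *of Lemma 3.4, there is an instance as in* (46).

**Proof.** Take the data of Lemma 3.6. For $i<J$, let $1/\lambda_i$ be the successor of $b_i$. It lies in the core of phase $i+1$, and
$$\varepsilon^{-4}\le\lambda_i\le\varepsilon a. \tag{8}$$

We first make the velocities independent. For each $j$, add a coordinate $\chi_j$ that increases with speed $\sqrt\varepsilon G_j$ during phase $j$, ends at zero, and is constant at other times. Subtract $\sqrt\varepsilon G_j\chi_j$ from $\phi_j$. This raises $\phi_j$ by at most $\varepsilon G_j^2T_j$ and does not change it after phase $j$. Keeping the old numbers $G_j$, properties (P1)–(P5) persist. The Gram matrix of the vectors $d_j/G_j$ is now at least $\varepsilon I$.

The instance has *slack* coordinates with unit vectors $\mathbf y_l,\mathbf z_l$ $(l\le J)$, further constrained coordinates $\mathbf a_i,\mathbf t_i$ $(i<J)$, and $2J-1$ free coordinates. We construct points $S_j$ and vectors $v_j,\kappa_i,R_i$ such that
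$$S_{i+1}=S_i+T_iv_i+\kappa_i+R_i,$$
where $Y_i:=S_i+T_iv_i+\kappa_i$ is the projection of $S_i+T_iv_i$ onto the feasible set. The iterates will move with velocity $v_i$ and land at $Y_i$. The displacement $R_i$ is completed at the successor of $b_i$.

*Step 1: the slack coordinates.* Consider an array $(e_{li})_{l\le J,\,i<J}$ with $|e_{li}|\le\varepsilon\sigma_l^2$, and $e_{li}=0$ for $|l-i|>4(m+1)$. Define $c_{lj}$ by $c_{ll}=0$ and $c_{l,i+1}-c_{li}=e_{li}$. For $x=x_j+td_j$ and $u=S_j+tv_j$, prescribe
$$
\begin{aligned}
\varepsilon^{-2}\sigma_l\langle\mathbf z_l,u\rangle&=[j=l]\,\phi_l(x),\\
\varepsilon^{-2}\sigma_l\langle\mathbf y_l,u\rangle&=[j\sim l]\,\phi_j(x)-\phi_l(x)-[j\ne l]\sqrt\varepsilon\,\sigma_l^2+c_{lj}.
\end{aligned} \tag{9}
$$
This determines the slack components of all $S_j,v_j,\kappa_i,R_i$. By (P3), these coordinates are nonnegative on every core. Moreover,
$$\mathbf y_j\text{ and the }\mathbf z_l\text{ with }l\not\sim j\text{ are orthogonal to }S_j,\ v_j\text{ and }Y_{j-1}. \tag{50}$$
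For $Y_{j-1}$, apply (P3) at $x_j$. It shows that the $\mathbf y_j$ coordinate of $S_{j-1}+T_{j-1}v_{j-1}$ is negative, and so is its $\mathbf z_{j-1}$ coordinate when $j-1\not\sim j$.

By (P1), (P2) and (P4), the slack components of $v_j$ are $\lesssim\varepsilon^2G_j$. The $\mathbf y_l$ and $\mathbf z_l$ components of $\kappa_i$ and $R_i$ vanish unless $|l-i|=O(1)$. In that case they are $\lesssim\varepsilon^2\sigma_l$, and
$$G_l\lesssim\sigma_l\lesssim G_i,\qquad G_lG_i\lesssim\sigma_l^2.$$

*Step 2: the prescribed inner products.* On both $\mathbf a_i$ and $\mathbf t_i$, let $v_j$ have component $-[i=j]\varepsilon G_i$, and let $S_i$ have component $\varepsilon G_i(T_i-b_i/2)$. Then $\kappa_i$ has component
$$\gamma_i:=\varepsilon G_ib_i/2$$
on both. The other vectors $\kappa_l$ have none, provided these coordinates stay nonnegative at all $S_j$. No $R_l$ has an $\mathbf a_i$ component, so this is clear for $\mathbf a_i$. We check it for $\mathbf t_i$ in Step 3.

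The free components will be chosen in Step 4 so that
$$\langle v_l,v_j\rangle=\langle d_l,d_j\rangle,\qquad\langle R_i,v_j\rangle=-[i=j]\,\varepsilon G_i\gamma_i,\qquad\langle R_i,R_l\rangle=0\quad(i\ne l). \tag{10}$$
With these values, the numbers $\langle v_l,\kappa_i+R_i\rangle$ are already determined, and they depend continuously on $e$. They are $\lesssim\varepsilon^2\sigma_l^2$. They vanish for $|l-i|>4(m+1)$, because $\kappa_i$ is supported on coordinates that move in phase $i$. By Brouwer's fixed point theorem, we can choose the array so that
$$e_{li}=\langle v_l,\kappa_i+R_i\rangle. \tag{11}$$

*Step 3: the symmetry conditions.* Define
$$g_l:=\varepsilon^{-2}\Big(\sigma_l\mathbf y_l-\sum_{j\sim l}\sigma_j\mathbf z_j\Big)-v_l,\qquad\Phi_i:=\lambda_i(R_i-\gamma_i\mathbf a_i).$$
From (9), (10) and (11),
$$\langle g_l,v_j\rangle=\langle\Phi_i,v_j\rangle=0,\qquad\langle g_l,S_j-S_1\rangle=\sqrt\varepsilon\,\sigma_l^2\big([j=l]-[l=1]\big). \tag{12}$$
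Indeed, the slack part of $g_l$, paired with $u$, equals $-\phi_l(x)-[j\ne l]\sqrt\varepsilon\sigma_l^2+c_{lj}$. The term $-v_l$ cancels both the variation of $\phi_l$ and the increments of $c_{lj}$.

The numbers $\langle g_l,R_i\rangle$ are also determined. They are $\lesssim\sigma_l^2$, and they vanish unless $|l-i|=O(1)$. We now impose, for all $i,l<J$,
$$\langle g_{l+1}-g_l,R_i\rangle=\langle\Phi_i,\kappa_l+R_l\rangle=\lambda_i\Big(\langle R_i,\kappa_l\rangle+[i=l]\big(\|R_i\|^2-\gamma_i^2\big)\Big). \tag{13}$$

For $i\ne l$, this is an equation for $\langle R_i,\mathbf t_l\rangle$, which occurs in $\langle R_i,\kappa_l\rangle$ with coefficient $\gamma_l$. By (8) and Step 1, the solution is $\lesssim\varepsilon^3G_i$, and it vanishes unless $|l-i|=O(1)$.

Put $\langle R_l,\mathbf t_l\rangle:=\varepsilon^2G_l$. This dominates the other increments of that coordinate, so the $\mathbf t_l$ coordinate is positive at every $S_j$ and on every core.

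For $i=l$, equation (13) prescribes $\|R_i\|^2$. Since $\langle R_i,\kappa_i\rangle\lesssim\varepsilon^3G_i^2$, its value is $(1+o(1))\gamma_i^2$.

*Step 4: the free components.* Consider the prescribed Gram matrix of the vectors $v_j/G_j$ and $R_i/\|R_i\|$. Its first diagonal block is at least $\varepsilon I$, its second is $I$, and its off-diagonal block has entries $\lesssim\varepsilon$. The constrained parts of these normalized vectors have norms $\lesssim\varepsilon$.

Subtract the Gram matrix of the constrained parts. Since $J\lesssim1$, a Schur complement estimate shows that the remainder is at least $\frac\varepsilon2I$. Choose free components with this Gram matrix, and set the free components of $S_1$ to zero. Then (10)–(13) hold.

*Step 5: the function.* Define $\bar u$ by setting the $\mathbf z_1$ coordinate of $S_1$ to zero and changing its free coordinates so that
$$\langle g_l,S_1-\bar u\rangle=[l=1]\sqrt\varepsilon\,\sigma_1^2,\qquad\langle\Phi_i,S_1-\bar u\rangle=\langle g_1,R_i\rangle. \tag{14}$$
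These equations prescribe the inner products of the free part of $S_1-\bar u$ with the free parts of the $v_l$ and $R_i$. The prescribed values vanish unless the index is $O(1)$. By (P4), they are at most $n^{O(1)}G_1^2$ in absolute value. By Step 4, there is a solution with
$$\|S_1-\bar u\|\le n^{O(1)}G_1. \tag{15}$$

Apply Lemma 2.4 to the vectors $S_l-\bar u$ and $R_i$, with images $g_l$ and $\Phi_i$. By (10) and (12)–(14),
$$\langle g_l,S_j-\bar u\rangle=[j=l]\sqrt\varepsilon\,\sigma_l^2,\qquad\langle\Phi_i,R_l\rangle=[i=l]\lambda_i\|R_i\|^2,\qquad\langle\Phi_i,S_l-\bar u\rangle=\langle g_l,R_i\rangle.$$
So the matrix $M$ of that lemma is symmetric. After its diagonal is normalized to one, its other entries are $\lesssim\varepsilon^{3/4}$, by (8). Furthermore,
$$\frac{\|g_l\|^2}{\sqrt\varepsilon\,\sigma_l^2}\lesssim\varepsilon^{-9/2}\le\sqrt\varepsilon\,a,\qquad\frac{\|\Phi_i\|^2}{\lambda_i\|R_i\|^2}\le3\varepsilon a.$$
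We obtain $H\succeq0$ with $\|H\|\le a$ and
$$H(S_l-\bar u)=g_l,\qquad HR_i=\Phi_i,\qquad Hv_j=0.$$

Put
$$\bar w:=\varepsilon^{-2}\sum_l\sigma_l\mathbf z_l,\qquad f(u):=\tfrac12\langle u-\bar u,H(u-\bar u)\rangle+\langle\bar w,u\rangle.$$
The point $\bar u$ is feasible and $f(\bar u)=0$, so it is a minimizer.

*Step 6: the iterates.* Start at $u^0:=S_1$. On the line $S_j+tv_j$, the gradient is $\bar w+g_j=N_j-v_j$, where $N_j\ge0$ is supported on the coordinates listed in (50). Hence every step in the core advances along this line with velocity $v_j$, and the step $b_j$ lands at $Y_j$.

It remains to follow the iterates from $Y_i$ through the successor of $b_i$. At $u=Y_i+\theta R_i+tv_{i+1}$, we have
$$\nabla f(u)=\big(N_{i+1}+(1-\theta)\lambda_i\gamma_i\mathbf a_i\big)-\big(v_{i+1}+(1-\theta)\lambda_iR_i\big).$$
For $\theta\le1$, the first bracket is nonnegative. It is supported on coordinates where $Y_i$, $R_i$ and $v_{i+1}$ all vanish. A step $s$ therefore acts by
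$$t\mapsto t+s,\qquad 1-\theta\mapsto(1-\lambda_is)(1-\theta),$$
provided the resulting point is feasible.

The tiny steps have $\lambda_is<1$, and the successor has $\lambda_is=1$. So $\theta$ increases from $0$ to exactly $1$, with nonincreasing slope in $t$, reaching $1$ at a time $t^*$ in the core. Thus $t/t^*\le\theta\le1$. Each of these points is then a convex combination of the feasible points $Y_i$, $S_{i+1}$ and $S_{i+1}+t^*v_{i+1}$. This proves feasibility, and shows that the iterates reach the line of phase $i+1$ exactly.

Consequently, $u^n=S_J+T_Jv_J$, and $f(u^n)\ge\langle\bar w,u^n\rangle=\phi_J(x_{J+1})$. By (P5) and (15), the ratio is at least $n^{-O(1)}64^\Lambda\ge8^\Lambda$. □

**Proof of Theorem 3.2.** Lemmas 3.4, 3.5 and 3.7 give an instance as in (46). For large $n$, its dimension is at most $(\log n)^3$. In the original unit, its Hessian has norm at most $1$, and its ratio is at least $8^\Lambda n^{-5}>n^{\log n}$. □

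**Proof of Theorem 3.1.** We may assume $\delta\le\frac12$. Put $\eta:=\delta/5$ and $k_0:=\lceil n^\eta\rceil$. Suppose that $\mathcal E_N(s)\le n^{-p-\delta}$. For large $n$, Lemma 2.2 gives $\mathcal T_0\le n^5$ and
$$\mathcal T_{k_0}\ge\frac{n^{p+5\eta}}{32(2k_0+1)^2}\ge n^{p+2\eta}.$$
Theorem 3.2 then gives $\mathcal E_N(s)>n^{\log n}$, a contradiction. Hence $\mathcal E_N(s)>n^{-p-\delta}$, and Lemma 2.1 completes the proof. □

## 4. Soft thresholding and Chebyshev stepsizes

The last assertion of Lemma 2.1 and Remark 1 give the same answer for the Lasso.

**Corollary 4.1.** *For positive weights, Theorem 3.1 also holds for the ISTA applied to $\frac12\|Ku-h\|^2+\sum_i\omega_i|u_i|$. Its optimal worst-case rate over predetermined positive schedules is $n^{-p+o(1)}$ in dimensions $N\ge(\log n)^3$.*

Next, consider the Chebyshev stepsizes
$$s_k=\frac1{\sin^2\big(k\pi/(2n+1)\big)},\qquad k=1,\dots,n. \tag{16}$$
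They satisfy $\lambda\prod_k(1-\lambda s_k)^2\le(2n+1)^{-2}$ on $[0,1]$. So, in any order, they give ratio at most $\frac12(2n+1)^{-2}$ for unconstrained least squares with $\|K\|\le1$.

**Corollary 4.2.** *Let $n$ be sufficiently large, $N\ge(\log n)^3$ and $\omega\in\mathbb R^N_+$. For every ordering of (16), there are a problem (1) with $\|K\|\le1$ and an initial point for which Algorithm IPTA gives*
$$f(u^n)-f(\bar u)>n^{\log n}\|u^0-\bar u\|^2.$$

**Proof.** We have $(2n+1)^2/(\pi k)^2\le s_k\le(2n+1)^2/(2k)^2$. With $\eta=\frac1{10}$, this gives $\mathcal T_0=O(n^2)$ and $\mathcal T_{k_0}\ge cn^{1.8}$ for an absolute constant $c>0$. Apply Theorem 3.2 and Lemma 2.1. □

**Remark 2.** The results concern the last iterate and positive stepsizes fixed in advance. The hard problem and its initial point depend on $n$ and on the schedule. We do not treat adaptive stepsize rules, the particular initialization $u^0=0$, or rates in terms of a condition number. Whether the factor $n^{o(1)}$ can be replaced by a constant remains open.
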